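**A Short Proof of the Kall–Oettli Measurability Theorems**

Claude

*Autonomous unpublished manuscript*

**Summary:** Kall and Oettli proved that the optimal value of a stochastic program in $\mathbb R^d$, modified when the constraint function has infimum zero, is measurable if the data are upper semicontinuous and a Kuhn–Tucker condition holds in the strictly feasible case, or if the program is convex. We derive this from a single equivalence that removes the constraint. The convex case needs no multiplier theorem. Their results on the unmodified value and on solution sets follow under the original hypotheses.

In [1], extending a technique from [2], the optimal value is represented as a supremum of infima of a doubly indexed family of functions. The representation is established by two opposite estimates, one of which needs a separate argument in the borderline case. Here we merge the objective $F$ and the constraint $f$ into the one function $\max\{F-t,f\}$. What remains is an unconstrained infimum, which can be taken over a countable set. This proves the main result of [1], Theorem 2 below, in a few lines. Theorems 1–4 correspond to the theorems with those numbers in [1].

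The function $\max\{F-t,f\}$ is familiar from the level methods of Lemaréchal, Nemirovskii and Nesterov [3]; see [4, §1.2]. Estrin and Friedlander [5, Theorem 5.1 and Proposition 6.1] have deterministic convex counterparts of equivalence (1) and of Theorem 3, for a related level function. The relaxed values $\tau_n$, the countable dense set and the one-line estimate (3) come from [1]. Our contribution is the use of the level function to prove measurability, which we have not seen elsewhere.

**1.** Fix a measurable space $\Omega$, a set $X\subset\mathbb R^d$ and a countable dense subset $\Xi$ of $X$. The functions $F,f:X\times\Omega\to\mathbb R$ are assumed measurable in $\omega$ for each fixed $x$. Semicontinuity and convexity always refer to the variable $x\in X$ and are required for every $\omega$. With $\inf\emptyset=+\infty$, put

$$\Phi(\omega)=\inf\{F(x,\omega)\mid x\in X,\ f(x,\omega)\le 0\},$$

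$$\tau_n(\omega)=\inf\{F(x,\omega)\mid x\in X,\ f(x,\omega)\le \tfrac1n\},\qquad \tau(\omega)=\sup_{n\ge1}\tau_n(\omega).$$

Clearly $\tau\le\Phi$. We omit $\omega$ when it is fixed. For real $t$ let

$$h_t=\max\{F-t,\ f\}.$$

Then, with no further hypothesis,

$$\tau\le t\iff \inf_X h_t\le 0. \tag{1}$$

Indeed, each side says that for all $\varepsilon>0$ and all $n$ some $x\in X$ satisfies $F(x)\le t+\varepsilon$ and $f(x)\le 1/n$.

**Lemma:** *If $F$ and $f$ are upper semicontinuous, then $\tau$ is measurable.*

Proof: The set $\{x\in X\mid h_t(x)<a\}$ is open in $X$ for every real $a$, so it meets $\Xi$ unless it is empty. Thus

$$\inf_X h_t=\inf_\Xi h_t. \tag{2}$$

By (1) and (2), $\{\omega\mid\tau(\omega)\le t\}=\{\omega\mid\inf_{\xi\in\Xi}h_t(\xi,\omega)\le0\}$. This set is measurable because $\Xi$ is countable. q.e.d.

We say that the *Kuhn–Tucker condition* holds at $\omega$ if there is a real $u\ge0$, which may depend on $\omega$ in any way, with

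$$\Phi\le F(x)+u\,f(x)\quad\text{for all }x\in X.$$

Restricting this inequality to the points with $f(x)\le1/n$ gives

$$\Phi\le\tau_n+u/n\ \text{ for all }n,\quad\text{and hence}\quad\Phi=\tau. \tag{3}$$

**Theorem 1:** *Assume that $F$ and $f$ are upper semicontinuous, that the Kuhn–Tucker condition holds wherever $\Phi<+\infty$, and that $\tau=+\infty$ wherever $\Phi=+\infty$. Then $\Phi$ is measurable.*

Proof: By (3) and the last assumption, $\Phi=\tau$ everywhere. Apply the Lemma. q.e.d.

**2.** The main theorem asks for a multiplier only when the program is strictly feasible. It concerns the modified value

$$\Psi=\begin{cases}\Phi&\text{if }\inf_X f<0,\\ \tau&\text{if }\inf_X f=0,\\ +\infty&\text{if }\inf_X f>0.\end{cases}$$

In the third case $\tau_n=+\infty$ as soon as $1/n<\inf_Xf$. So $\Psi=\tau$ wherever $\inf_X f\ge0$.

**Theorem 2:** *Assume that $F$ and $f$ are upper semicontinuous and that the Kuhn–Tucker condition holds wherever $\inf_X f<0$. Then $\Psi$ is measurable.*

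Proof: Where $\inf_Xf<0$, (3) gives $\Psi=\Phi=\tau$. Hence $\Psi=\tau$ everywhere, and the Lemma applies. q.e.d.

For convex programs both assumptions can be omitted [1, Corollary 2]. The proof in [1] invokes the Kuhn–Tucker theorem and the continuity of convex functions on the relative interior. The definition of convexity is enough.

**Corollary 1:** *If $X$, $F$ and $f$ are convex, then $\Psi$ is measurable.*

Proof: The Lemma used semicontinuity only to obtain (2). It therefore suffices to check (2), and to show that $\Phi\le\tau$ wherever $\inf_Xf<0$.

Let $h_t(x_0)<a$. Extend $x_0$ to an affine basis $x_0,\dots,x_k\in X$ of the affine hull of $X$. Since $h_t$ is convex, we can move $x_1,\dots,x_k$ towards $x_0$ until $h_t(x_j)<a$ for all $j$, keeping an affine basis. Then $h_t<a$ on the simplex with these vertices. This simplex lies in $X$ and has interior points relative to the affine hull, so it meets $\Xi$. This proves (2).

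Now let $f(z)<0$ and $0<\lambda<1$. Take $n$ with $(1-\lambda)/n+\lambda f(z)\le0$. Whenever $f(x)\le 1/n$, the point $(1-\lambda)x+\lambda z$ is feasible, so $\Phi\le(1-\lambda)F(x)+\lambda F(z)$. Taking the infimum over these $x$ gives

$$\Phi\le(1-\lambda)\tau_n+\lambda F(z)\le(1-\lambda)\tau+\lambda F(z).$$

Letting $\lambda\to0$ yields $\Phi\le\tau$, also when $\tau=-\infty$. q.e.d.

**3.** Equivalence (1) also gives the comparison of $\Phi$ with $\Psi$.

**Theorem 3:** *For compact $X$ and lower semicontinuous $F$ and $f$, the values $\Phi$ and $\Psi$ coincide.*

Proof: Let $\tau\le t$ with $t$ real. By (1), $\inf_Xh_t\le0$, and this infimum is attained. A minimizer satisfies $f\le0$ and $F\le t$, so $\Phi\le t$. Thus $\Phi=\tau$. Since $\Psi$ always equals $\Phi$ or $\tau$, the assertion follows. q.e.d.

The next statement is [1, Corollary 3], where it is noted to be contained in a result of Rockafellar [6]. We pass from compact to closed sets as in [1].

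**Corollary 2:** *If $X$ is closed and convex, and $F$ and $f$ are convex and lower semicontinuous, then $\Phi$ is measurable.*

Proof: Let $\Phi_k$ be the optimal value over the compact convex set $\{x\in X\mid\|x\|\le k\}$, which has a countable dense subset of its own. Theorem 3 and Corollary 1 show that $\Phi_k$ is measurable. So is $\Phi=\inf_{k\ge1}\Phi_k$. q.e.d.

Finite convex functions on $\mathbb R^d$ are continuous. Corollary 2 therefore covers $X=\mathbb R^d$ with $F$ convex and $f$ a maximum of finitely many affine functions. This is [1, Corollary 1], now obtained without linear programming theory.

Lower semicontinuity cannot be dropped from Corollary 2. Let $X$ be the closed unit disc, $\Omega$ the unit circle with its Borel sets, and $N\subset\Omega$ a non-Borel set. Put $f(x,\omega)=1-\langle x,\omega\rangle$. Put $F(x,\omega)=1$ if $x=\omega\in N$, and $F(x,\omega)=0$ otherwise. Both functions are convex in $x$ and measurable in $\omega$. The only feasible point is $x=\omega$, so $\Phi$ is the indicator function of $N$.

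**4.** We finish with solution sets. Let $X$ be nonempty, compact and convex, and let $\Gamma$ be the space of its nonempty closed convex subsets with the Hausdorff metric $\delta$. By Blaschke's selection theorem [7], $\Gamma$ is compact, and hence separable. Writing $\rho(y,C)$ for the distance from $y$ to $C$, we have the standard formula

$$\delta(C,D)=\sup_{y\in X}|\rho(y,C)-\rho(y,D)|, \tag{4}$$

in which $X$ may be replaced by $\Xi$ by continuity.

Let $c:\Omega\to\Gamma$ be Borel measurable and let $F:X\to\mathbb R$ be continuous and convex. Define

$$\Phi(\omega)=\min_{x\in c(\omega)}F(x),\qquad \hat c(\omega)=\{x\in c(\omega)\mid F(x)=\Phi(\omega)\},\qquad \gamma(\omega)=\{C\in\Gamma\mid C\subset\hat c(\omega)\}.$$

The second assertion below is Theorem 4 of [1]. The first is not proved in [1], but it also follows from the general theory of compact-valued multifunctions [8, Chapter III].

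**Theorem 4:** *Under the assumptions of this section, $\hat c:\Omega\to\Gamma$ is Borel measurable, and $\{\omega\mid\gamma(\omega)\cap H\ne\emptyset\}$ is measurable for each closed $H\subset\Gamma$.*

Proof: The function $\rho(x,c(\omega))$ is convex and continuous in $x$, and by (4) it is measurable in $\omega$. Corollary 2 with this constraint function shows that $\Phi$ is measurable. For fixed $y\in X$, apply Corollary 2 again, with objective $\|x-y\|$ and constraint function

$$\max\{\rho(x,c(\omega)),\ F(x)-\Phi(\omega)\}.$$

The feasible set is $\hat c(\omega)$, so $\rho(y,\hat c(\omega))$ is measurable. By (4), $\delta(\hat c(\omega),C)$ is measurable for every $C\in\Gamma$. As $\Gamma$ is separable, $\hat c$ is Borel measurable.

The inclusion $C\subset D$ means that $\rho(y,D)\le\rho(y,C)$ for all $y\in X$. Hence $\{(C,D)\in H\times\Gamma\mid C\subset D\}$ is closed, and so compact. Its projection $K$ to the second factor is compact, and the set in the second assertion is $\hat c^{-1}(K)$. q.e.d.
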